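# A Simpler Proof of Global Convergence for the Five-term Hybrid Conjugate Gradient Method under the Standard Wolfe Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** The main theorem of Adeleke and Osinuga states that their five-term hybrid conjugate gradient method, with standard Wolfe steps, satisfies $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz continuous near it. The usual proof of such theorems, due to Dai and Yuan, combines a quadratic identity with Zoutendijk's lemma. This study gives a proof that needs neither. **Methodology:** If the gradients stay away from zero, one positive number rises by at most 1 at each long step and falls by at least 1 at each short step. This forces the objective values to tend to $-\infty$. **Results:** The theorem is proved in full, and the Lipschitz assumption turns out to be unnecessary: a continuously differentiable objective with a bounded initial level set suffices. The descent property follows from one inequality, with no case distinctions. **Conclusion:** Convergence of this method reduces to the triangle inequality and a count of steps.

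**Key words:** Unconstrained optimization, hybrid conjugate gradient method, descent property, global convergence, Wolfe conditions, non-Lipschitz gradient

## INTRODUCTION

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method generates the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

where $g_k=g(x_k)$. Two classical parameters are those of Fletcher and Reeves [1] and of Dai and Yuan [2]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

Norms are Euclidean throughout.

Adeleke and Osinuga [3] combined these with three other parameters. Their main theorem is the global convergence of the resulting method under the standard Wolfe conditions, assuming a bounded level set and a Lipschitz gradient. This study gives a short, self-contained proof that uses neither the Lipschitz assumption nor the lemma of Zoutendijk [4].

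Section 2 recalls the method and the earlier proofs. Section 3 states the algorithm and proves the descent property, and section 4 proves global convergence. Section 5, which is not needed for the proof, compares it with the Dai–Yuan argument. Section 6 concludes.

## OVERVIEW OF RELATED METHODS AND EARLIER PROOFS

Wei *et al.* [5] replaced the numerator of $\beta_k^{FR}$ by $\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}$. Yao *et al.* [6] used this numerator with the denominators $d_{k-1}^T(g_k-g_{k-1})$ and $-d_{k-1}^Tg_{k-1}$. Jian *et al.* [7] truncated the numerator and took the larger of the FR and DY denominators. Adeleke and Osinuga [3] added a third entry to that maximum:

$$\beta_k=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\left\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\right\}}. \tag{4}$$

Let $D_k$ be the denominator in Eq. 4 and let $\theta_k$ be the angle between $g_{k-1}$ and $g_k$. When these gradients are nonzero, $D_k>0$ and

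$$\beta_k=c_k\frac{\|g_k\|^2}{D_k},\qquad c_k=\min\{1,\,1-\cos\theta_k\}\in[0,1]. \tag{5}$$

Write also $h_k=-g_k^Td_k$.

The simplest earlier convergence argument known to the author for such parameters is that of Dai and Yuan [2], which they extended to hybrid methods in [8]. It has three stages.

1. One shows that $h_k>0$ and $|\beta_k|\le h_k/h_{k-1}$.
2. From the Wolfe conditions and the Lipschitz assumption one proves Zoutendijk's lemma:
$$\sum_k\frac{h_k^2}{\|d_k\|^2}<\infty. \tag{6}$$
3. One squares Eq. 3, divides by $h_k^2$, completes a square and sums. If the gradients stay away from zero, comparison with the harmonic series contradicts Eq. 6.

The proof in [3] follows this plan. It treats descent in five cases, refers to Kaelo [9] for the bound on $\beta_k$, and quotes Eq. 6. The recent analysis of Lucambio Pérez and Prudente [10], for vector optimization, also rests on a squared recurrence and Zoutendijk's lemma.

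The proof below borrows three ideas.

- The ratio $\|d_k\|/h_k$, the comparison of $\beta_k$ with $h_k/h_{k-1}$, and the use of the harmonic series are taken from Dai and Yuan [2].
- Gilbert and Nocedal [11] separated long steps from short ones for methods in which a short step makes $\beta_k$ small (their Property (∗)). Their argument also needs sufficient descent, Eq. 6 and a lemma on the slow turning of the directions.
- Powell [12] resolved $d_k$ into components parallel and orthogonal to $g_k$ in the setting of exact line searches.

Convergence without a Lipschitz gradient was obtained by Li *et al.* [13] for a different CG method, in which $\beta_k$ is capped to keep the angle between $d_k$ and $-g_k$ away from a right angle. Here Eq. 4 is left unchanged.

## HYBRID CG ALGORITHM AND DESCENT PROPERTY

The algorithm of [3] is stated with zero tolerance, since a positive tolerance only cuts the same sequence short.

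**Hybrid CG algorithm:**

**Step 1:** Choose $x_0\in\mathbb R^n$ and put $k=0$.

**Step 2:** If $g_k=0$, stop.

**Step 3:** Compute $d_k$ from Eq. 3 and 4.

**Step 4:** Choose $\alpha_k>0$ by a line search and compute $x_{k+1}$ from Eq. 2.

**Step 5:** Increase $k$ by one and go to Step 2.

The first result keeps the factor $c_k$, which the usual bound on $\beta_k$ discards.

**Theorem 1:** For any choice of step lengths, the directions generated by the algorithm satisfy

$$h_k>0\quad(k\ge0),\qquad \frac{\beta_k}{h_k}\le\frac{c_k}{h_{k-1}}\quad(k\ge1). \tag{7}$$

**Proof:** The last two entries of the maximum $D_k$ are $h_{k-1}+g_k^Td_{k-1}$ and $h_{k-1}$. The number $h_{k-1}+c_kg_k^Td_{k-1}$ lies between them, so it is at most $D_k$. By Eq. 3 and 5,

$$h_k=\frac{\|g_k\|^2}{D_k}\left(D_k-c_kg_k^Td_{k-1}\right)\ge\frac{\|g_k\|^2}{D_k}\,h_{k-1}. \tag{8}$$

Since $h_0=\|g_0\|^2>0$, every $h_k$ is positive. Multiplying Eq. 8 by $c_k$ gives $c_kh_k\ge\beta_kh_{k-1}$. ∎

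## GLOBAL CONVERGENCE

The step lengths are now required to satisfy the standard Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k \tag{9}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{10}$$

with $0<\delta\le\sigma<1$. The usual bound $\sigma<1$ is left implicit in [3]. It is necessary, since otherwise arbitrarily short steps would be admissible for a convex $f$. By Theorem 1 and Eq. 9, $f(x_k)$ decreases, so the iterates lie in $\Omega=\{x:f(x)\le f(x_0)\}$.

**Assumption:** On $\Omega$, the function $f$ is bounded below and $g$ is uniformly continuous.

The hypotheses of [3] are that (i) $\Omega$ is bounded and (ii) $g$ is Lipschitz continuous on a neighborhood of $\Omega$. Hypothesis (i) alone implies the Assumption, because it makes $\Omega$ compact.

**Theorem 2:** Let the Assumption hold, as it does whenever $\Omega$ is bounded, and let the steps satisfy Eq. 9 and 10. Then the algorithm either stops at a stationary point or satisfies

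$$\liminf_{k\to\infty}\|g_k\|=0. \tag{11}$$

**Proof:** Otherwise there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Put

$$t_k=\frac{\varepsilon\|d_k\|}{h_k}>0,\qquad\text{so that } t_0\le1.$$

The component of $d_k$ along $g_k$ has length $h_k/\|g_k\|$. By Eq. 3, its component orthogonal to $g_k$ equals that of $\beta_kd_{k-1}$. The triangle inequality gives $\|d_k\|\le h_k/\varepsilon+\beta_k\|d_{k-1}\|$, so by Eq. 7

$$t_k\le1+c_kt_{k-1}\qquad(k\ge1). \tag{12}$$

In terms of $t_k$, Eq. 9 and Eq. 10 (the latter with the Cauchy–Schwarz inequality) give

$$f(x_k)-f(x_{k+1})\ge\frac{\delta\varepsilon\|x_{k+1}-x_k\|}{t_k},\qquad \|g_{k+1}-g_k\|\ge\frac{(1-\sigma)\varepsilon}{t_k}. \tag{13}$$

Choose $\eta>0$ such that $\|g(x)-g(y)\|\le(1-\sigma)\varepsilon/4$ whenever $x,y\in\Omega$ and $\|x-y\|<\eta$. Call the step from $x_k$ to $x_{k+1}$ *short* if $\|x_{k+1}-x_k\|<\eta$, and *long* otherwise.

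At a long step, Eq. 12 gives $t_{k+1}\le t_k+1$. At a short step, Eq. 13 gives $t_k\ge4$, and the law of cosines gives $c_{k+1}\le\|g_{k+1}-g_k\|^2/(2\varepsilon^2)\le\frac12$. Hence at a short step

$$t_{k+1}\le1+\tfrac12t_k\le t_k-1.$$

Since $t_k$ stays positive, there are infinitely many long steps. Since $t_0\le1$, the $j$-th long step starts with $t_k\le j$, so by Eq. 13 it lowers $f$ by at least $\delta\varepsilon\eta/j$. No step raises $f$ and $\sum1/j=\infty$, so $f(x_k)\to-\infty$. This contradicts the Assumption. ∎

## COMPARISON WITH THE DAI–YUAN ARGUMENT

The table shows what each proof requires.

| Ingredient | Dai–Yuan argument | Present proof |
|---|---|---|
| Regularity of $g$ when $\Omega$ is bounded | Lipschitz continuity | Continuity |
| Growth of the directions | Square Eq. 3 and complete a square | Triangle inequality |
| Auxiliary convergence result | Zoutendijk's lemma | None |
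| Final contradiction | Harmonic series against Eq. 6 | Harmonic series over the long steps |

In addition, Eq. 8 replaces both the five cases of [3] and the bound that is referred there to [9]. The one added ingredient is the observation that a short step lowers $t_k$. It relies on the factor $c_k$, so the proof does not cover the pure DY method.

**Zoutendijk's lemma is not used implicitly.** In fact Eq. 6 can fail under the hypotheses of Theorem 2. Let $f$ be an even function on $\mathbb R$ with

$$f'(0)=0,\qquad f'(x)=\left(\log_2\tfrac1x\right)^{-1/2}\ \ (0<x\le\tfrac12),\qquad f'(x)=1\ \ (x\ge\tfrac12).$$

It is convex and continuously differentiable, with bounded level sets. By Theorem 1 each $d_k$ points toward the origin, so positive step lengths can produce $x_k=(-1)^k2^{-k-1}$. Then $|g_k|=(k+1)^{-1/2}$.

Equation 10 holds because $g_{k+1}d_k>0$. Equation 9 holds for $\delta\le1/5$ because

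$$f(x_k)-f(x_{k+1})\ge\tfrac12|x_k||g_{k+1}|\ge\frac{|x_k||g_k|}{2\sqrt2}=\frac{\alpha_kh_k}{3\sqrt2}.$$

Yet $\sum h_k^2/|d_k|^2=\sum1/(k+1)=\infty$.

**The Lipschitz case.** The same splitting of $d_k$ also shortens the classical route. Using Pythagoras' theorem in place of the triangle inequality turns Eq. 12 into

$$t_k^2\le1+c_k^2t_{k-1}^2. \tag{14}$$

With $c_k$ replaced by 1, this is the estimate of Dai and Yuan, obtained without expanding or completing a square. It gives $t_k^2\le k+1$. If $g$ is $L$-Lipschitz on $\Omega$, Eq. 13 then yields $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)\varepsilon^2/(L(k+1))$, which is their contradiction.

Summing this last inequality bounds the number of iterations needed to reach $\|g_k\|<\varepsilon$ only by an exponential in $\varepsilon^{-2}$. Counting long steps gives a polynomial bound.

**Corollary:** Suppose that $f\ge f_*$ on $\Omega$, that $g$ is $L$-Lipschitz on $\Omega$ with $L>0$, and that the steps satisfy Eq. 9 and 10. If $\|g_k\|\ge\varepsilon>0$ for $0\le k\le K$, then

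$$K\le\frac{32L^2\,(f(x_0)-f_*)^2}{\delta^2(1-\sigma)^2\,\varepsilon^4}.$$

**Proof:** The estimates in the proof of Theorem 2 hold for the first $K$ steps, with $\eta=(1-\sigma)\varepsilon/(4L)$. By Eq. 14, a long step gives $t_{k+1}^2\le t_k^2+1$ and a short step gives $t_{k+1}^2\le1+t_k^2/4\le t_k^2-1$.

Suppose $J$ of the $K$ steps are long. Then $0<t_K^2\le1+J-(K-J)$, so $K\le2J$. Each long step starts with $t_k^2\le J$, so Eq. 13 gives $f(x_0)-f_*\ge\delta\varepsilon\eta\sqrt J$. These two inequalities give the bound. ∎

## CONCLUSION

The descent property of the five-term hybrid method follows from a single inequality. Its global convergence under the standard Wolfe conditions follows from the linear recurrence in Eq. 12 and a count of long steps. The proof covers every continuously differentiable objective with a bounded initial level set, so it contains the theorem of Adeleke and Osinuga. Whether the exponent 4 in the Corollary can be lowered is not settled here.

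## SIGNIFICANCE STATEMENT

The usual analysis of this hybrid method discards the Wei–Yao–Liu factor in its numerator. Keeping that factor gives an elementary convergence proof that needs one lemma fewer and one hypothesis fewer.
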